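\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{Theo}{Theorem}
\newtheorem{Def}{Definition}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\chX}{\hat{\mathcal{X}}}
\newcommand{\hx}{\hat{x}}
\newcommand{\hX}{\hat{X}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{Pr}}

\title{A Short Proof of the Exponent of Deception\\ with Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adversary who holds side information tries to guess a biometric enrollment to within a given distortion. For memoryless sources, finite alphabets and additive distortion, Kang, Cao and Liu determined the best exponent of the probability of success. We give a short, self-contained proof of their theorem. Both directions come from one likelihood ratio, written in two ways. The first form and the law of large numbers give the achievability. The second form and one application of Jensen's inequality give a converse bound at every block length. The proof uses no types, no coding theorem and no multi-letter entropy.
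\end{abstract}
\textbf{Keywords}: Biometric authentication, Deception exponent, Side information, Likelihood ratio, Jensen's inequality

\section{Introduction}
Two readings of the same biometric feature never agree exactly, so an authentication system has to accept every input that is close to the stored enrollment. An adversary can exploit this tolerance by submitting a guess, and data correlated with the enrollment can improve that guess. The exponent of the adversary's best probability of success measures the security of the system.

Kang, Cao and Liu \cite{KCL} determined this exponent for an uncompressed memoryless enrollment on finite alphabets; their paper also reviews the earlier work on deception. They obtain the achievability from the rate-distortion theorem with side information. For the converse, they turn a deception function into a source code by means of type selection, covering by permutations and the blowing-up lemma.

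The simplest earlier proof that we know of is due to Wu and Joudeh \cite{WJ}. They recover the theorem from a result on remote source coding, and they shorten the converse further for this special case \cite[Remark 1]{WJ}. Even without the rate constraint, their method needs a bound on the number of types, upper and lower estimates for type classes and conditional type classes, and a passage from types to arbitrary distributions. Issa and Wagner \cite{IW} use similar counting for a related secrecy problem.

A second line of work proves converses by conditioning on the event of success. The idea goes back to Csisz\'ar \cite{Cs}, and it was developed for coding problems by Gu and Effros \cite{GE} and by Tyagi and Watanabe \cite{TW}. With it, Watanabe \cite{Wa} found the strong converse exponent of the Wyner--Ziv problem, whose zero-rate case is the deception problem. His converse reduces multi-letter entropies to single-letter ones through chain rules and a superadditivity inequality. His achievability combines types with a matching lemma.

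In this paper we prove the theorem of \cite{KCL} from three one-line properties of a single likelihood ratio. The main observation is that the product of this ratio over a block has expectation at most one under \emph{every} deception function, however that function couples the letters. This replaces both the type counting of \cite{WJ} and the entropy manipulations of \cite{TW,Wa}. The only other tools are the weak law of large numbers, Jensen's inequality and compactness.

The techniques that we combine are not new. The distribution chosen in our converse is the averaged conditional marginal of \cite{Cs,TW,Wa}. The two ways of writing the ratio correspond to divergence identities in \cite[(4)]{Wa} and \cite[(32)]{WJ}. Weights of expectation at most one are familiar from converses based on tilted information \cite{KV}; see \cite{Cao} for decoders with side information. Our achievability is the textbook change of measure for large deviation lower bounds \cite{DZ}, applied to a random guess as in \cite{IW,Ku}. Our contribution is the reduction of the whole theorem to one ratio, and the short proof that results.

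Section II fixes the model, defines the ratio and states the theorem. Section III proves the achievability, Section IV proves the converse, and Section V concludes.

\section{Problem Formulation and Main Result}
\subsection{Problem Formulation}
Let $\cX$, $\cY$ and $\chX$ be finite alphabets.\footnote{Finiteness of $\chX$ is implicit in \cite{KCL}, whose proof invokes a finite-alphabet coding theorem. It cannot simply be dropped. If $\chX=\{1,2,\dots\}$, $d(x,k)=1/k$ and $\Delta=0$, then $E=0$ is achievable, but no channel meets the constraint in (\ref{RSI}).} The enrollment $X^n$ and the side information $Y^n$ consist of independent pairs $(X_i,Y_i)$ with a common distribution $P$ on $\cX\times\cY$, which may have zeros. Given a distortion function $d:\cX\times\chX\to[0,\infty)$, put
\begin{align*}
d(x^n,\hx^n)\triangleq\frac1n\sum_{i=1}^n d(x_i,\hx_i).
\end{align*}
A deception function is any map $f=(f_1,\dots,f_n):\cY^n\to\chX^n$. Logarithms are natural, $-\log0=+\infty$, and a minimum over the empty set is $+\infty$.

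\begin{Def}\label{def}
A real number $E$ is an achievable deception exponent under the distortion constraint $\Delta$ if, for every $\delta>0$ and all sufficiently large $n$, some deception function $f$ satisfies
\begin{align}
-\frac1n\log\Prob\big(d(X^n,f(Y^n))\le\Delta+\delta\big)\le E+\delta.\label{defi}
\end{align}
\end{Def}

The quantifiers are left implicit in \cite{KCL}. Our converse uses just one block length for each $\delta$, so the theorem also holds with ``some $n$'' or ``infinitely many $n$'' in this definition.

\subsection{Rate-distortion with Side Information and a Likelihood Ratio}
For a distribution $Q$ on $\cX\times\cY$, define
\begin{align}
R_{SI}(Q,\Delta)\triangleq\min_{V(\hx|x,y):\ \Ex d(X,\hX)\le\Delta}I(X;\hX|Y),\label{RSI}
\end{align}
where $(X,Y,\hX)$ has distribution $Q(x,y)V(\hx|x,y)$. We use only this formula, and not its meaning in source coding.

It is convenient to merge $Q$ and $V$ into one distribution $W=QV$. Let $\cW$ be the set of distributions on $\cX\times\cY\times\chX$ that vanish wherever $P(x,y)=0$. Marginal and conditional distributions of $W$ are denoted by the same letter, and $W(\hx|y)$ is an arbitrary distribution on $\chX$ if $W(y)=0$. Put
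\begin{align*}
J(W)\triangleq D(W_{XY}\|P)+I_W(X;\hX|Y),\qquad W\in\cW,
\end{align*}
where $D$ is the Kullback--Leibler divergence. The set $\cW$ is compact. The function $J$ is continuous on it, being a linear function plus a linear combination of entropies. Since $D(Q\|P)=+\infty$ whenever $QV\notin\cW$, we have
\begin{align}
E^*(\Delta)\triangleq\min_Q\{D(Q\|P)+R_{SI}(Q,\Delta)\}=\min_{W\in\cW:\ \Ex_Wd\le\Delta}J(W).\label{Estar}
\end{align}

For $W\in\cW$, define the likelihood ratio
\begin{align}
L(x,y,\hx)\triangleq\frac{W(x,y,\hx)}{P(x,y)W(\hx|y)}=\frac{W(y)W(x|y,\hx)}{P(x,y)}\label{L}
\end{align}
on the support of $W$, and let $L=0$ elsewhere. It has three properties:
\begin{align}
\Ex_W\log L&=J(W),\label{mean}\\
P(x,y)W(\hx|y)L(x,y,\hx)&=W(x,y,\hx)&&\text{for all }x,y,\hx,\label{first}\\
\sum_xP(x,y)L(x,y,\hx)&\le W(y)&&\text{for all }y,\hx.\label{second}
\end{align}
Indeed, (\ref{mean}) holds because $L=\frac{W(x,y)}{P(x,y)}\cdot\frac{W(\hx|x,y)}{W(\hx|y)}$ on the support of $W$, and (\ref{first}) restates the first form in (\ref{L}). By the second form, the sum in (\ref{second}) equals $W(y)$ if $W(y,\hx)>0$; otherwise all its terms vanish. For sequences we write
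\begin{align*}
L^n(x^n,y^n,\hx^n)\triangleq\prod_{i=1}^nL(x_i,y_i,\hx_i).
\end{align*}

\subsection{Main Result}
We prove the following statement, which is \cite[Theorem 1]{KCL}.
\begin{Theo}[Kang, Cao and Liu]\label{main}
In the finite-alphabet memoryless model above, for every $P$, $d$ and $\Delta$, the achievable deception exponents are exactly the real numbers $E$ with
\begin{align*}
E\ge\min_Q\{D(Q\|P)+R_{SI}(Q,\Delta)\}.
\end{align*}
\end{Theo}
The achievability rests on (\ref{mean}) and (\ref{first}), and the converse on (\ref{mean}) and (\ref{second}).

\section{The Achievability}
We let the adversary guess at random, letter by letter, and then remove the randomness.

Let $E\ge E^*(\Delta)$ and $\delta>0$. By (\ref{Estar}), there is a $W\in\cW$ with $\Ex_Wd\le\Delta$ and $J(W)\le E$. Let $L$ be its ratio (\ref{L}), and define
\begin{align}
B\triangleq\big\{(x^n,y^n,\hx^n):\ d(x^n,\hx^n)\le\Delta+\delta,\ \ L^n(x^n,y^n,\hx^n)\le e^{n(E+\delta/2)}\big\}.\label{B}
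\end{align}
By (\ref{mean}) and the weak law of large numbers for $d$ and $\log L$, we have $W^n(B)\to1$.

Given $Y^n$, the adversary draws the letters $\hX_i$ independently from $W(\hx|Y_i)$. The triples $(X_i,Y_i,\hX_i)$ are then i.i.d.\ with distribution $G(x,y,\hx)\triangleq P(x,y)W(\hx|y)$, and (\ref{first}) says that $G^nL^n=W^n$. Hence $G^n\ge e^{-n(E+\delta/2)}W^n$ at every point of $B$. For all large $n$, it follows that
\begin{align}
\Prob\big(d(X^n,\hX^n)\le\Delta+\delta\big)\ge G^n(B)\ge e^{-n(E+\delta/2)}W^n(B)\ge e^{-n(E+\delta)}.\label{ach}
\end{align}
Finally, let $f(y^n)$ be a sequence $\hx^n$ that maximizes $\Prob(d(X^n,\hx^n)\le\Delta+\delta,\ Y^n=y^n)$. A maximum is at least an average, so $f$ succeeds with at least the probability in (\ref{ach}). This is (\ref{defi}), and the achievability is proved.

\section{The Converse}
Fix $n$, a deception function $f$ and $\delta\ge0$. Put $\hX^n=f(Y^n)$, let $A$ be the event $d(X^n,\hX^n)\le\Delta+\delta$, and suppose that $\Prob(A)>0$. The first two steps bound $\Prob(A)$, and the third lets $\delta$ tend to zero.

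\medskip
\noindent\textbf{Step 1 Conditioning:} Let $W$ be the distribution of the triple at a uniformly random position, given success:
\begin{align*}
W(x,y,\hx)\triangleq\frac1n\sum_{i=1}^n\Prob\big((X_i,Y_i,\hX_i)=(x,y,\hx)\,\big|\,A\big).
\end{align*}
Then $W\in\cW$. Let $L$ be its ratio (\ref{L}), and put $\Lambda\triangleq L^n(X^n,Y^n,\hX^n)$. Given $A$, all $n$ triples lie in the support of $W$ with probability one, so $\Lambda>0$. By linearity of expectation and (\ref{mean}),
\begin{align}
\Ex_Wd&=\Ex\big[d(X^n,\hX^n)\,\big|\,A\big]\le\Delta+\delta,\label{dist}\\
\Ex[\log\Lambda\,|\,A]&=n\,\Ex_W\log L=nJ(W).\label{logmean}
\end{align}

\medskip
\noindent\textbf{Step 2 Jensen's inequality:} Once $y^n$ is fixed, the guess $f(y^n)$ is fixed too, so the sum over $x^n$ in $\Ex\Lambda$ factors. Since (\ref{second}) holds for every $\hx$,
\begin{align*}
\Ex\Lambda=\sum_{y^n}\prod_{i=1}^n\Big(\sum_xP(x,y_i)L\big(x,y_i,f_i(y^n)\big)\Big)\le\sum_{y^n}\prod_{i=1}^nW(y_i)=1.
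\end{align*}
Using $\Lambda\ge0$, then Jensen's inequality, and then (\ref{logmean}), we obtain
\begin{align}
1\ge\Prob(A)\,\Ex[\Lambda\,|\,A]\ge\Prob(A)\,e^{\Ex[\log\Lambda|A]}=\Prob(A)\,e^{nJ(W)}.\label{key}
\end{align}

\medskip
\noindent\textbf{Step 3 Limit:} Let $E$ be achievable. For each integer $k\ge1$, choose $n$ and $f$ that satisfy (\ref{defi}) with $\delta=1/k$; in particular, $\Prob(A)>0$. Then (\ref{dist}) and (\ref{key}) give a $W_k\in\cW$ with
\begin{align*}
\Ex_{W_k}d\le\Delta+\frac1k,\qquad J(W_k)\le-\frac1n\log\Prob(A)\le E+\frac1k.
\end{align*}
A subsequence of $(W_k)$ converges to some $W_\infty\in\cW$. By continuity, $\Ex_{W_\infty}d\le\Delta$ and $J(W_\infty)\le E$. Thus $E\ge E^*(\Delta)$ by (\ref{Estar}), and Theorem \ref{main} is proved.

\medskip
\emph{Remark}: The same argument covers the formulation of \cite{WJ}, in which the distortion has no slack. With $\delta=0$, (\ref{dist}) and (\ref{key}) give
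\begin{align}
\Prob\big(d(X^n,f(Y^n))\le\Delta\big)\le e^{-nE^*(\Delta)}\qquad\text{for every $n$ and $f$.}\label{finite}
\end{align}
In the other direction, replace $\Delta+\delta$ by $\Delta$ throughout Section III. Under $W^n$, the probability that $d(X^n,\hX^n)\le\Ex_Wd$ tends to $1/2$ by the central limit theorem, or equals $1$ if $d$ has zero variance under $W$. The second condition in (\ref{B}) still holds with probability tending to one. Hence $\liminf_nW^n(B)\ge1/2$, which is enough for (\ref{ach}). Therefore, for every $\Delta$,
\begin{align*}
\lim_{n\to\infty}-\frac1n\log\max_f\Prob\big(d(X^n,f(Y^n))\le\Delta\big)=E^*(\Delta),
\end{align*}
where the case $E^*(\Delta)=+\infty$ follows from (\ref{finite}) alone.

\section{Conclusion}
We have derived the deception exponent of Kang, Cao and Liu, for memoryless sources on finite alphabets, from the two forms of the ratio (\ref{L}). The first form measures the cost of a random letter-by-letter guess. The second shows that the block ratio has expectation at most one under any deception function, and Jensen's inequality then bounds the probability of success.

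\end{document}
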